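# A One-Inequality Proof of the Recovery Guarantee for Dictionary Learning ISTA

Claude

*Autonomous unpublished manuscript*

## Abstract

Unfolded thresholding networks are used for sparse recovery when the dictionary must be learned and the sensing matrix varies between samples. Massoli, Louizos and Behboodi (2024) proved two facts about their layers: a condition on the threshold excludes false positives, and the $\ell_1$ error then obeys an explicit recursion. Their proof makes one estimate outside the true support and another inside it. We derive both facts, with the same hypotheses and constants, from one inequality that holds in every coordinate. The argument takes a few lines and invokes no earlier result.

## 1 Introduction

Compressed sensing recovers a signal from few linear measurements by exploiting its sparsity in a dictionary. The observations have the form $y=\Phi\Psi_o x_*$, where $\Phi$ is the sensing matrix, $\Psi_o$ is the dictionary, and $x_*$ is sparse. A standard solver is the Iterative Soft-Thresholding Algorithm (ISTA) (Daubechies et al., 2004). Treating its iterations as trainable layers gives Learned ISTA (LISTA) (Gregor & LeCun, 2010).

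When $\Psi_o$ is unknown, each layer can carry its own estimate of it. The resulting model is Dictionary Learning ISTA (DLISTA). The main theoretical result of Massoli et al. (2024), their Proposition 4.1, controls the support and the error of each DLISTA layer. It motivates their adaptive choice of thresholds and step sizes.

**Our Contribution.** We give a simpler proof of that proposition, based on two observations.

- The error bound can be rewritten in terms of the same quantity $\tau_t$ that the threshold is assumed to dominate.
- Before thresholding, the error in any coordinate is at most $\tau_t$ plus a multiple, possibly negative, of the previous error in that coordinate. Read outside the support, this inequality excludes false positives. Summed over the support, it gives the error bound.

Section 2 discusses earlier arguments, and Section 3 fixes notation. Section 4 states the proposition and explains the simplification. The complete proof is in Appendix A. Appendix B, which the proof does not need, contains two extensions and an example showing that the constants are exact.

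## 2 Related Works

Chen et al. (2018) analyze LISTA by first excluding false positives and then estimating the error on the support. Liu et al. (2019) obtain a recursion of this kind with a variable step size; see also its restatement by Behrens et al. (2021). Melnyk & Neumayer (2026) give a recent exposition following Chen et al. These results assume a known dictionary and a normalized diagonal. Massoli et al. (2024) remove both assumptions and keep the two-step plan. Theirs is the only earlier proof of the full statement that we know.

A parallel line of work treats the $\ell_\infty$ error. Jiao et al. (2017) center the update at the true vector and use the fact that thresholding moves a coordinate by at most the threshold. They then estimate separately off and on the support. Zarka et al. (2020) adapt this argument to auxiliary weight matrices. Aberdam et al. (2020) also allow a diagonal different from one, and the deviation enters their threshold condition.

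The argument closest in form to ours is the analysis of a matching pursuit scheme by Juditsky & Nemirovski (2011, proof of Proposition 9 in the arXiv version). They write the error before thresholding as a matrix applied to the previous error, plus noise, and bound all its coordinates uniformly. The underlying principle, that thresholding above the noise level creates no spurious entries, appears already in Donoho (1995).

We take the centered identity, the two properties of thresholding, and the induction on the support from this literature. Our contribution is a form of the coordinate estimate that serves both conclusions and loses nothing in either.

## 3 Background

### 3.1 Sparse linear inverse problems

Let $\Phi\in\mathbb R^{m\times n}$, $\Psi_o\in\mathbb R^{n\times N}$ and $x_*\in\mathbb R^N$. Put $y=\Phi\Psi_o x_*$ and $S=\operatorname{supp}(x_*)$. Everything below concerns one arbitrary sample, so $\Phi$ may differ between samples and we omit the sample index.

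For $\theta\ge0$, the soft-threshold function $\eta_\theta(a)=\operatorname{sign}(a)(|a|-\theta)_+$ acts on vectors coordinatewise. By its definition,

$$
\eta_\theta(a)=0\ \text{ if } |a|\le\theta,
\qquad
|\eta_\theta(a)-a|\le\theta\ \text{ for all } a. \tag{1}
$$

### 3.2 DLISTA

Layer $t\ge1$ has a dictionary $\Psi_t\in\mathbb R^{n\times N}$, a step size $\gamma_t\ge0$ and a threshold $\theta_t\ge0$. With $A_t=\Phi\Psi_t$ and $A_o=\Phi\Psi_o$, the network computes

$$
x_0=0,\qquad
u_t=x_{t-1}+\gamma_tA_t^\top(y-A_tx_{t-1}),\qquad
x_t=\eta_{\theta_t}(u_t). \tag{2}
$$

The zero initialization and the signs of the parameters are those used by Massoli et al. (2024) in their model and their proof. The parameters may depend in any way on $\Phi$, $y$ and the earlier iterates. No columns are assumed to be normalized.

## 4 Method

### 4.1 The recovery guarantee

The guarantee involves three constants of layer $t$:

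$$
\begin{aligned}
\tilde\mu&=\max_{i\ne j}\big|(A_t^\top A_t)_{ij}\big|,\\
\tilde\mu_2&=\max_{i,j}\big|\big(A_t^\top(A_t-A_o)\big)_{ij}\big|,\\
\delta(\gamma_t)&=\max_i\big|1-\gamma_t(A_t^\top A_t)_{ii}\big|.
\end{aligned} \tag{3}
$$

They measure coherence, dictionary mismatch and diagonal deviation, respectively. Their dependence on $t$ and $\Phi$ is left implicit.

**Proposition 4.1** (Massoli et al., 2024). *Consider the iteration (2), and assume that every layer satisfies*

$$
\tau_t:=\gamma_t\big(\tilde\mu\|x_{t-1}-x_*\|_1+\tilde\mu_2\|x_*\|_1\big)\le\theta_t. \tag{4}
$$

*Then the following hold for every $t\ge1$.*

1. *The layer has no false positives: $\operatorname{supp}(x_t)\subseteq S$.*
2. *Its error satisfies*

$$
\|x_t-x_*\|_1\le\big(\delta(\gamma_t)+\gamma_t\tilde\mu(|S|-1)\big)\|x_{t-1}-x_*\|_1+\gamma_t\tilde\mu_2|S|\,\|x_*\|_1+|S|\theta_t. \tag{5}
$$

The proof is in Appendix A.

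### 4.2 Why one estimate is enough

By the definition of $\tau_t$, the right-hand side of (5) equals

$$
\big(\delta(\gamma_t)-\gamma_t\tilde\mu\big)\|x_{t-1}-x_*\|_1+|S|(\tau_t+\theta_t). \tag{6}
$$

In this form, each coordinate of $S$ contributes a multiple of its own previous error, the quantity $\tau_t$, and the thresholding bias $\theta_t$. Outside $S$ the previous error is zero, so only $\tau_t$ is present before thresholding, and the threshold removes it. The two kinds of coordinate can therefore share one estimate.

The original proof consists of two lemmas. The first splits the update outside $S$ and bounds two terms. The second splits the update again inside $S$, makes a further split to isolate the diagonal, and bounds three terms. We replace these three decompositions and five termwise bounds by one matrix identity and one bound on its rows. Neither refers to $S$ or to an induction hypothesis.

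It matters that the coefficient $\delta(\gamma_t)-\gamma_t\tilde\mu$ is kept with its sign, since this produces the factor $|S|-1$ in (5). It also matters that the diagonal is kept out of $\tau_t$. Bounding all entries of $I-\gamma_tA_t^\top A_t$ by one constant would put $\max\{\delta(\gamma_t),\gamma_t\tilde\mu\}$ into the threshold condition, and $|S|$ times that number into the recursion. For example, let $A_t=A_o$ have orthonormal columns and let $\gamma_t=1/2$. The proposition allows $\theta_t=0$ and gives the factor $1/2$, whereas the uniform bound gives $|S|/2$.

## 5 Conclusion

Support control and error control for DLISTA follow from the same coordinatewise inequality. This yields the guarantee of Massoli et al. (2024) at full strength, including layer-dependent dictionaries, unnormalized columns and per-sample sensing matrices.

## Appendix A Theoretical Analysis

### A.1 Proof of Proposition 4.1

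*Proof.* Fix $t$ and write $e=x_{t-1}-x_*$. Substituting $y=A_ox_*$ into (2) gives

$$
u_t-x_*=(I-\gamma_tA_t^\top A_t)\,e-\gamma_tA_t^\top(A_t-A_o)\,x_*. \tag{7}
$$

The constants in (3) bound the entries of these two matrices. Hence, for every coordinate $i$,

$$
\begin{aligned}
|u_{t,i}-x_{*,i}|
&\le\delta(\gamma_t)|e_i|+\gamma_t\tilde\mu\big(\|e\|_1-|e_i|\big)+\gamma_t\tilde\mu_2\|x_*\|_1\\
&=\big(\delta(\gamma_t)-\gamma_t\tilde\mu\big)|e_i|+\tau_t.
\end{aligned} \tag{8}
$$

Suppose that $x_{t-1}$ vanishes outside $S$, as $x_0$ does. For $i\notin S$ we have $e_i=x_{*,i}=0$, so (8) reads $|u_{t,i}|\le\tau_t\le\theta_t$, and $x_{t,i}=0$ by (1). Part 1 follows by induction.

Both $e$ and $x_t-x_*$ are therefore supported in $S$. Using (1) and summing (8) over $S$, we get

$$
\|x_t-x_*\|_1\le\sum_{i\in S}\big(|u_{t,i}-x_{*,i}|+\theta_t\big)
\le\big(\delta(\gamma_t)-\gamma_t\tilde\mu\big)\|e\|_1+|S|(\tau_t+\theta_t).
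$$

Inserting the definition of $\tau_t$ gives (5). $\qquad\blacksquare$

## Appendix B Additional Results

### B.1 Other thresholding rules and noise

The proof uses only the two properties (1) of $\eta_\theta$. Proposition 4.1 therefore holds for every rule with these properties, including hard thresholding.

If $y=A_ox_*+\varepsilon$, the right-hand side of (7) gains the term $\gamma_tA_t^\top\varepsilon$. Inequality (8) then holds with $\tau_t$ replaced by $\tau_t'=\tau_t+\gamma_t\|A_t^\top\varepsilon\|_\infty$. Thus, if $\tau_t'\le\theta_t$ in every layer, there are no false positives and the error is at most (6) with $\tau_t'$ in place of $\tau_t$. Massoli et al. (2024) mention that such an extension is possible.

### B.2 The constants are exact

Fix an integer $s\ge1$ and numbers $0<\mu<1/s$, $\nu\ge0$ and $0<\gamma_1\le1$. Let $m=n=N=s+1$, and let $J$ be the all-ones matrix. The matrix $G=(1+\mu)I-\mu J$ has eigenvalues $1+\mu$ and $1-s\mu$, so it is positive definite. Take

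$$
\Phi=I,\qquad \Psi_1=G^{1/2},\qquad \Psi_o=G^{1/2}-\nu G^{-1/2}J,\qquad x_*=(1,\dots,1,0)^\top.
$$

In the first layer, $\tilde\mu=\mu$, $\tilde\mu_2=\nu$, $\delta(\gamma_1)=1-\gamma_1$ and $\tau_1=\gamma_1s(\mu+\nu)$. Moreover,

$$
u_1=\gamma_1(G-\nu J)x_*=(a,\dots,a,-\tau_1)^\top,
\qquad a=\gamma_1\big(1-(s-1)\mu-s\nu\big).
$$

Every threshold $\theta_1<\tau_1$ produces a false positive in the last coordinate, so the threshold in (4) cannot be lowered in general.

If also $(2s-1)\mu+2s\nu\le1$, then $\tau_1\le a$. For every $\theta_1\in[\tau_1,a]$ we obtain

$$
\|x_1-x_*\|_1=s(1-a+\theta_1)=\big(1-\gamma_1+\gamma_1\mu(s-1)\big)s+\gamma_1\nu s^2+s\theta_1,
$$

which is equality in (5).
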